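\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{assumption*}{Assumption}
\newtheorem*{definition*}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\la}{\lambda}
\newcommand{\up}{\upsilon}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ga}{\gamma}
\newcommand{\exc}{\|\hat y-\hat y_*\|_e}
\DeclareMathOperator{\sign}{sign}

\title{Exponential Convergence Rates and a Sharp Phase Transition\\ for kNN Classification under Boltzmann Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang, Shafaei and Lan recently showed that the excess error of the kNN classifier is at most $\exp(-cn^{\be/(\be+2+d/\up)})$ when the posterior is $\up$-H\"older, the distribution has a Boltzmann margin of order $\be$, and every ball of radius $r$ has mass at least of order $r^d$. We improve this rate to $\exp(-cn)$ and find the asymptotically optimal constant $c$. We also replace the polynomial mass assumption by a much weaker one, called \textit{Boltzmann mass}, which allows exponentially light balls and has a strength parameter $\theta$. For $\up\le1$, the rate is exponential exactly when $\theta>2^{\up-1}$. It is $\exp(-\Theta(n^{\be/(\be+2)}))$ at the single point $\up=\theta=1$, and it is polynomial, with an explicit exponent, everywhere else. In all three phases we prove an upper bound for kNN and a matching lower bound for all classifiers. We also obtain an exponential rate for ensemble kNN.
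\end{abstract}

\section{Introduction}

The speed at which a classifier approaches the Bayes error depends on how much data lie where the label is nearly a fair coin. Under \textit{Tsybakov margin}, the probability that the posterior is within $t$ of $1/2$ is polynomial in $t$, and the k-nearest-neighbor (kNN) classifier has polynomial rates. Under \textit{Massart margin}, this probability is zero for small $t$, and kNN has exponential rates \citep{cd}.

\citet{ysl} introduced an intermediate condition, \textit{Boltzmann margin}, under which the probability is at most $\al\exp(-\ga t^{-\be})$. Their main theorem gives kNN the near-exponential rate $\exp(-cn^{\be/(\be+2+d/\up)})$. It comes without a lower bound. It also uses a polynomial lower bound on the mass of balls, which enters through the definition of the intrinsic dimension $d$. {\it What is the optimal rate under Boltzmann margin, and how much mass must a ball carry for that rate to hold?}

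In this paper, we answer both parts of the question. Under the assumptions of \citet{ysl}, the optimal rate is exponential. kNN attains it, with an exponent that is optimal up to a factor $1+o(1)$ as $\ga\to0$. The reason is that these assumptions together force a Massart margin.

To admit data arbitrarily close to the decision boundary, one must therefore let balls be much lighter. We introduce \textit{Boltzmann mass}, which only asks the mass of a ball to decay no faster than a Boltzmann factor. The optimal rate then has three phases, and kNN attains it in each of them. Table~\ref{tab} places these results next to the earlier ones.

The main new step is to apply the margin condition to the \emph{neighbors} of a query as well as to the query itself. A ball that is heavier than the margin region must contain points with a clear label, and smoothness restricts which label that can be.

\begin{table}[t]
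\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|l|c|c|c|c}\toprule
\bf Model&\bf Work&\bf Margin&\bf Mass&\bf Error Order&\bf Lower Bound\\\midrule
kNN&\citep{cd}&Massart&$r^d$&$e^{-cn}$&\\
&\citep{ysl}&Boltzmann&$r^d$&$e^{-cn^{\be/(\be+C_\up)}}$&\\
&Theorem~\ref{thm:dim}&Boltzmann&$r^d$&$e^{-cn}$&Theorem~\ref{thm:const}\\
&Theorem~\ref{thm:main}(i)&Boltzmann&$\theta>2^{\up-1}$&$e^{-cn}$&Theorem~\ref{thm:lower}\\
&Theorem~\ref{thm:main}(ii)&Boltzmann&$\theta=\up=1$&$e^{-cn^{\be/(\be+2)}}$&Theorem~\ref{thm:lower}\\
&Theorem~\ref{thm:main}(iii)&Boltzmann&other $\theta\ge0$&$\tilde O(n^{-\kappa})$&Theorem~\ref{thm:lower}\\\midrule
ekNN&\citep{ysl}&Boltzmann&$r^d$&$e^{-c(n/m)^{\be/(\be+C_\up)}}$&\\
&Theorem~\ref{thm:eknn}&Boltzmann&$r^d$&$e^{-cn}$&\\\bottomrule
\end{tabular}
\caption{Rates for a $\up$-H\"older posterior, $\up\le1$. The entry $r^d$ means intrinsic dimension $d$, and $\theta$ is the Boltzmann mass parameter. Here $C_\up=2+d/\up$, $\kappa=\max\{1,(\theta/(1-\theta))^\be\}$, $m$ is the ensemble size, and $\tilde O$ hides powers of $\ln n$.}
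\label{tab}
\end{table}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} defines Boltzmann mass and derives its structural consequences. Sections~\ref{sec:knn} and~\ref{sec:eknn} treat kNN and ensemble kNN (ekNN). Section~\ref{sec:example} applies the results to the distribution simulated by \citet{ysl}. All proofs are in the appendices.

\section{Related Work}\label{sec:related}

\subsection{kNN Classification}

Most known rates assume Tsybakov margin. If its exponent is $\be$, then \citet{cd} give a rate of $O(n^{-\up(1+\be)/(2\up+d)})$, under a smoothness condition that follows from H\"older smoothness and intrinsic dimension $d$. \citet{gkm} and \citet{zl} allow the density to approach zero and obtain polynomial rates that depend on its tails.

Exponential rates for kNN are known under Massart margin \citep{cd,cbr}. The analysis of \citet{cd} works with averages of the posterior over balls. We borrow their tie-breaking rule and their device of conditioning on the $(k+1)$st neighbor. What we add is control of these averages when Massart margin fails.

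The closest work is \citep[Theorem 4.1]{ysl}. Under H\"older smoothness, intrinsic dimension $d$ and Boltzmann margin, it takes $k$ of order $n^{(\be+2)/(\be+C_\up)}$ and bounds the excess error, for large $n$, by
\begin{equation}\label{eq:ysl}
(2+\al)\exp\big(-cn^{\be/(\be+C_\up)}\big).
\end{equation}

\subsection{Ensemble kNN Classification}

\citet{xk} and \citet{qdc} obtain polynomial rates for ensembles of nearest neighbor rules under Tsybakov margin. \citep[Theorem 5.1]{ysl} gives a bound of the form (\ref{eq:ysl}) with $n$ replaced by the size of one subsample, under an upper limit on the number of subsamples.

\subsection{Exponential Rates for Other Classifiers}

\citet{kb} and \citep[Proposition 3.7]{at} prove exponential rates for plug-in rules under Massart margin. \citep[Proposition 3.4]{at} observes that a large Tsybakov exponent and a density bounded below prevent the posterior from crossing $1/2$ inside the support. Our Lemma~\ref{lem:dim} is a quantitative observation of the same kind. The same paper shows that rates faster than $1/n$ are impossible under Tsybakov margin without a density lower bound.

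\citet{cv} prove exponential rates for support vector machines without Massart margin. They assume polynomial mass in each class and a source condition, which holds for a suitable kernel when the classes are a positive distance apart. In our exponential phase, such a separation is a conclusion, and we find the exact threshold at which it appears.

\section{Preliminaries}\label{sec:prelim}

We mostly keep the notation of \citet{ysl}. The data space $\X$ is a Borel subset of a separable Banach space, and $B(x,r)$ is a closed ball in $\X$. The labeled point $(X,Y)$ takes values in $\X\times\{0,1\}$. We write $\mu$ for the law of $X$ and $\X_\mu$ for its support, which has measure one. The posterior is $\eta(x)=\E[Y\mid X=x]$, and
\[
f=\eta-1/2.
\]

\begin{assumption*}[H\"older Smooth]
Throughout, $|f(x)-f(x')|\le\la\|x-x'\|^\up$ for all $x,x'\in\X$, where $\la,\up>0$.
\end{assumption*}

The Bayes classifier is $\hat y_*=\I\{f\ge0\}$. A classifier $\hat y$ trained on a sample $S$ has \textit{expected excess error}
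\begin{equation}\label{eq:excess}
\exc:=\Pr\{\hat y(X)\ne Y\}-\Pr\{\hat y_*(X)\ne Y\}
=\int 2|f(x)|\,{\Pr}_S\{\hat y(x)\ne\hat y_*(x)\}\,d\mu(x).
\end{equation}

For $\al,\be,\ga>0$, let $\psi(t)=\al\exp(-\ga t^{-\be})$ and $\psi(0)=0$. A distribution has an $(\al,\be,\ga)$ \textit{Boltzmann margin} \citep{ysl} if
\[
\mu\{|f|\le t\}\le\psi(t)\quad\text{for all }t>0.
\]
This forces $f\ne0$ almost everywhere and $\psi(1/2)\ge1$. In particular $\al>1$, and the inverse of $\psi$ satisfies
\[
q(u):=\psi^{-1}(u)=\Big(\frac{\ga}{\ln(\al/u)}\Big)^{1/\be}\le\frac12,\qquad 0<u\le1.
\]
The distribution has \textit{intrinsic dimension} $d\ge1$ \citep{xk,ysl} if, for some $C_d>0$, we have $\mu(B(x,r))\ge\min(C_dr^d,1)$ for all $x\in\X$ and $r>0$.

\subsection{Boltzmann Mass}

The posterior moves by at most $\la r^\up$ between the center of a ball of radius $r$ and any of its points. It is therefore natural to compare the ball with a margin region whose width is a multiple of $\la r^\up$.

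\begin{definition*}[Boltzmann Mass]
Let $\theta\ge0$ and $r_0>0$. A distribution has $(\theta,r_0)$ Boltzmann mass if
\[
\mu(B(x,r))\ge F(r):=\psi(\theta\la r^\up)\quad\text{for all }x\in\X_\mu,\ 0<r\le r_0.
\]
\end{definition*}

The condition becomes stronger as $\theta$ grows, and it is empty when $\theta=0$. Our first lemma shows that finite intrinsic dimension lies at the far end of this scale, where Boltzmann margin turns into Massart margin.

\begin{lemma}\label{lem:dim}
Intrinsic dimension $d$ implies $(\theta,r_0)$ Boltzmann mass for every $\theta$, with $r_0$ depending only on the parameters. Together with Boltzmann margin, it implies that $|f(x)|\ge t_*$ for all $x\in\X$, where
\begin{equation}\label{eq:tstar}
t_*:=\max_{0<u\le1}\big\{q(u)-\la(u/C_d)^{\up/d}\big\}\in(0,1/2).
\end{equation}
\end{lemma}

Far less mass is enough to push the two classes apart in the data space.

\begin{lemma}[Separation]\label{lem:sep}
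Assume Boltzmann margin and $(\theta,r_0)$ Boltzmann mass with $\theta>2^{\up-1}$. If $x,x'\in\X_\mu$ and $f(x)>0>f(x')$, then
\[
\|x-x'\|\ge\Delta:=\big((2\theta)^{1/\up}-2\big)r_0>0.
\]
\end{lemma}

When $2^{\up-1}<\theta\le1$, this separation holds although Massart margin may fail (Remark~\ref{rem:nomassart}). When $\up=\theta=1$, the classes may touch. Even then, every small ball keeps at least half of the signal at its center.

\begin{lemma}[Averaging]\label{lem:avg}
Assume Boltzmann margin and $(\theta,r_0)$ Boltzmann mass with $\up=\theta=1$. Let $x\in\X_\mu$ and $0\le r\le r_0$. Let $w:\X\to[0,1]$ be measurable, with $w(z)=1$ if $\|z-x\|<r$ and $w(z)=0$ if $\|z-x\|>r$. Then
\[
\sign(f(x))\int wf\,d\mu\ \ge\ \frac{|f(x)|}{2}\int w\,d\mu.
\]
\end{lemma}

\section{Results for kNN Classifier}\label{sec:knn}

The sample $S$ consists of $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$. Let $\hat\eta(x;S)$ be the average label of the $k\ge1$ sample points nearest to $x$, and let $\hat y(x)=\I\{\hat\eta(x;S)\ge1/2\}$. We allow ties in distance, and break them by independent uniform variables $U_i\in[0,1]$ attached to the sample points.

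Our main theorem gives the rate of $\hat y$ in each phase.

\begin{theorem}\label{thm:main}
Assume an $(\al,\be,\ga)$ Boltzmann margin and $(\theta,r_0)$ Boltzmann mass.

(i) Let $\theta>2^{\up-1}$ and $p=F(\min\{r_0,\Delta/2\})$. For all $k\le pn/2$,
\[
\exc\le3\exp\Big(-\frac k2\,q\Big(\frac{k}{16n}\Big)^2\Big).
\]
In particular, $k=\lfloor pn/2\rfloor$ gives $\exc\le3e^{-cn}$ with $c=p\,q(p/64)^2/8$.

(ii) Let $\up=\theta=1$. For all $k\le F(r_0)n/2$,
\[
\exc\le(2+\al)\exp\big(-\min(\ga,1/4)\,k^{\be/(\be+2)}\big).
\]

(iii) Let $\theta<1$, $\kappa=\max\{1,(\theta/(1-\theta))^\be\}$ and $k=\lceil(\ln n)^{2+2/\be}\rceil$. If $\theta<1/2$, assume also that $\X$ is a bounded subset of a $D$-dimensional space. Then, for large $n$,
\[
\exc\le\begin{cases}C(k/n)^{\kappa}&\text{if }\theta\ge1/2,\\ C(\ln n)^{D/(\up\be)}\,k/n&\text{if }\theta<1/2.\end{cases}
\]
The constant $C$ and the threshold on $n$ depend only on the parameters, and on $\X$ if $\theta<1/2$.
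\end{theorem}

By Lemma~\ref{lem:dim}, claim (i) covers every distribution to which (\ref{eq:ysl}) applies. It thus gives a faster rate under a weaker assumption. No dimension appears in the theorem when $\theta\ge1/2$.

Claim (iii) shows the gain from applying the margin to the neighbors. Suppose the neighbors of $x$ lie within distance $r$. An argument that estimates $\eta(x)$ needs $|f(x)|>\la r^\up$ to overcome the bias. However, most neighbors have $|f|$ at least about $\theta\la r^\up$. Such a neighbor can have the wrong sign only if $|f(x)|$ is at most about $(1-\theta)\la r^\up$. The ratio of these two levels produces $\kappa$.

Next we show that no classifier does better. For a fixed space $\X$ and fixed parameters, let $\mathcal P$ be the class of distributions with H\"older smoothness, Boltzmann margin and Boltzmann mass. Let $\mathcal R_n=\inf_{\hat y}\sup_{\mathcal P}\exc$, where the infimum is over all classifiers trained on $n$ points.

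\begin{theorem}[Optimality]\label{thm:lower}
Let $\up\le1$ and $\psi(1/2)>1$, and let $\X$ contain a segment of length $2\la^{-1/\up}$. For every $\theta\ge0$, there are $\bar r,c,C>0$ such that the following hold for all $r_0\le\bar r$ and large $n$.

(i) If $\theta>2^{\up-1}$, then $\mathcal R_n\ge e^{-Cn}$.

(ii) If $\up=\theta=1$, then $\mathcal R_n\ge\exp(-Cn^{\be/(\be+2)})$.

(iii) In all other cases, $\mathcal R_n\ge c(\ln n)^{-1/\be}n^{-\kappa}$.
\end{theorem}

Under these conditions, on a bounded finite-dimensional space, the two theorems give
\[
\ln\frac1{\mathcal R_n}=\begin{cases}
\Theta(n)&\text{if }\theta>2^{\up-1},\\
\Theta(n^{\be/(\be+2)})&\text{if }\theta=\up=1,\\
\kappa\ln n+O(\ln\ln n)&\text{otherwise.}
\end{cases}
\]
Three consequences follow. First, Boltzmann margin and smoothness alone ($\theta=0$) give $1/n$ up to logarithms, so a mass assumption cannot be dropped from (\ref{eq:ysl}). Second, for $\up<1$ the rate jumps from polynomial to exponential as $\theta$ passes $2^{\up-1}$. Third, for $\up=1$ the exponent $\kappa$ diverges as $\theta\uparrow1$, and the limit point is the only place where a near-exponential rate is optimal.

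\subsection{Extended Results}

We now return to the exact assumptions of \citet{ysl} and sharpen the constant in the exponent. With $t_*$ from (\ref{eq:tstar}), put
\[
p_*=\min\{1,\ C_d(2t_*/\la)^{d/\up}\}.
\]

\begin{theorem}[Intrinsic Dimension]\label{thm:dim}
Assume an $(\al,\be,\ga)$ Boltzmann margin and intrinsic dimension $d$. For all $n$ and all $k\le(1-2t_*)p_*n$,
\[
\exc\le2\exp(-2t_*^2k).
\]
\end{theorem}

With the same $k$ as in (\ref{eq:ysl}), this already raises the power of $n$ from $\frac{\be}{\be+C_\up}$ to $\frac{\be+2}{\be+C_\up}$. The largest admissible $k$ gives an exponential rate. Its exponent is asymptotically the best possible as the margin weakens.

\begin{theorem}[Optimal Constant]\label{thm:const}
Fix $\al>1$, $\up\le1$ and $\be,\la,d,C_d$, and let
\[
E_\ga=2C_d\Big(\frac2\la\Big)^{d/\up}\Big(\frac{\up\be\ga}{d\ln(1/\ga)}\Big)^{C_\up/\be}.
\]
For every $\varepsilon>0$, every sufficiently small $\ga$, and all $n$ large enough depending on $\ga$, the following hold.

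(i) kNN with $k=\lfloor(1-2t_*)p_*n\rfloor$ has $\exc\le e^{-(1-\varepsilon)E_\ga n}$ for every distribution in Theorem~\ref{thm:dim}.

(ii) There are two such distributions, on a common space $\X\subset\mathbb R$ and with a common $\mu$, such that every classifier has $\exc\ge e^{-(1+\varepsilon)E_\ga n}$ for one of them.
\end{theorem}

Once Lemma~\ref{lem:dim} is known, an exponential rate under intrinsic dimension $d$ also follows from the Massart bound of \citep[Section 2.6]{cd}. That route gives the exponent $C_dt_*^{C_\up}/(8(2\la)^{d/\up})$, which is asymptotically smaller than the optimal one by the factor $4^{C_\up}$.

\section{Results for ekNN Classifier}\label{sec:eknn}

As in \citet{ysl}, let $S_1,\dots,S_m$ be independent i.i.d.\ samples of size $\tilde n$, so that $n=m\tilde n$. The ekNN classifier is
\[
\hat y_e(x)=\I\Big\{\frac1m\sum_{j=1}^m\hat\eta(x;S_j)\ge\frac12\Big\}.
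\]

\begin{theorem}\label{thm:eknn}
Assume an $(\al,\be,\ga)$ Boltzmann margin and intrinsic dimension $d$. If $t_*^{-2}\ln2\le k\le p_*\tilde n/12$, then for every $m\ge1$,
\[
\|\hat y_e-\hat y_*\|_e\le\exp(-t_*^2mk).
\]
\end{theorem}

Once $\tilde n$ exceeds a constant, $k=\lfloor p_*\tilde n/12\rfloor$ gives the bound $\exp(-t_*^2p_*n/24)$. This is exponential in the total sample size, with no restriction on $m$. Splitting the data thus changes our guarantee only by a constant factor in the exponent.

\section{Results for a Numerical Example}\label{sec:example}

The simulations of \citep[Section 6]{ysl} use $\X=[0,1]$ and $\eta(x)=x$. For a fixed $T\in(0,1/2)$, the density is proportional to
\[
s^{-\be-1}\exp(-\ga s^{-\be}),\qquad s=\min\{|x-1/2|,T\}.
\]
The mass of $B(1/2,r)$ decays faster than any power of $r$. Hence this distribution has no finite intrinsic dimension, and (\ref{eq:ysl}) does not apply to it. Near the boundary, it lies exactly at the critical point $\up=\theta=1$.

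\begin{corollary}\label{cor:example}
For this distribution, there are $c,c'>0$ such that kNN with $k=\lfloor c'n\rfloor$ has $\exc\le\exp(-cn^{\be/(\be+2)})$ for large $n$.
\end{corollary}

This proves a near-exponential rate for the example. The power $\be/(\be+2)$ exceeds the value $\be/(\be+3)$ that (\ref{eq:ysl}) would suggest with $d=1$.

\section{Conclusion and Discussion}

Under the assumptions of \citet{ysl}, kNN converges exponentially fast, and its exponent is asymptotically optimal among all classifiers. Exponential convergence persists for exponentially light balls, down to the sharp threshold $\theta=2^{\up-1}$. At and below the threshold, kNN remains rate-optimal.

The bounds in Theorems~\ref{thm:main} and~\ref{thm:lower} match up to constants in the exponent in the first two phases, and up to logarithmic factors in the third. We have not determined these constants or factors. The lower bounds are worst-case statements for small $r_0$, and our choices of $k$ depend on the parameters of the class.

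\appendix

\section{Basic Results and Tools}

\subsection{Relations between Margin and Mass (Lemmas \ref{lem:dim}, \ref{lem:sep}, \ref{lem:avg})}

\begin{proof}[Proof of Lemma~\ref{lem:dim}]
The first claim holds because $F(r)=o(r^d)$ as $r\to0$.

The function maximized in (\ref{eq:tstar}) is continuous, is below $1/2$, and tends to zero as $u\to0$. It is positive for small $u$, since $q(u)$ decays only logarithmically. So the maximum exists and lies in $(0,1/2)$.

Take $x\in\X$, $u\in(0,1]$ and $r=(u/C_d)^{1/d}$. On $B(x,r)$ we have $|f|\le|f(x)|+\la r^\up$, so
\[
u\le\mu(B(x,r))\le\psi(|f(x)|+\la r^\up).
\]
Hence $|f(x)|\ge q(u)-\la r^\up$. Maximizing over $u$ proves the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
Let $x\in\X_\mu$, $0<r\le r_0$ and $s=\sup_{B(x,r)}|f|$. Then $\psi(\theta\la r^\up)\le\mu(B(x,r))\le\psi(s)$, so $s\ge\theta\la r^\up$. Therefore the two sets
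\[
I_\pm(x)=\Big\{r\in(0,r_0]:\ \sup_{B(x,r)}(\pm f)\ge\theta\la r^\up\Big\}
\]
cover $(0,r_0]$. If $r\in I_+(x)$ and $r'\in I_-(x')$, H\"older smoothness gives
\begin{equation}\label{eq:two}
\theta\big(r^\up+(r')^\up\big)\le\big(r+r'+\|x-x'\|\big)^\up.
\end{equation}

First take $x'=x$. Since $2\theta>2^\up$, inequality (\ref{eq:two}) fails when $r'=r$, and by continuity it fails in a neighborhood of each such pair. So every point of $I_+(x)$ has a neighborhood that misses $I_-(x)$, and vice versa. The two sets are thus disjoint and relatively open in $(0,r_0]$. This interval is connected, so one of them is the whole interval.

If $f(x)>0$, then $f>0$ on small balls around $x$, so small radii are not in $I_-(x)$. Hence $I_+(x)=(0,r_0]$. In the same way, $f(x')<0$ gives $I_-(x')=(0,r_0]$. Now (\ref{eq:two}) with $r=r'=r_0$ reads $2\theta r_0^\up\le(2r_0+\|x-x'\|)^\up$, which is the claim.
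\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
We may assume $f(x)\ne0$. Put $Z=\la\|X-x\|$ and $s=\la r$. For $0<v\le s$, the margin and mass conditions give
\[
\Pr\{|f(X)|\le v\}\le\psi(v)\le\Pr\{Z\le v\}.
\]
Integrating the complementary probabilities against $2v\,dv$ over $(0,s)$ yields
\begin{equation}\label{eq:dom}
\E\big[\min(|f(X)|,s)^2-\min(Z,s)^2\big]\ge0.
\end{equation}

The quantity in brackets is at most $w(X)(f(X)^2-Z^2)$, as three cases show. If $Z<s$, then $w(X)=1$ and the bound is clear. If $Z>s$, then $w(X)=0$ and the bracket is nonpositive. If $Z=s$, the bracket equals $\min(f(X)^2-Z^2,0)$, and $w(X)\in[0,1]$.

Smoothness gives $(f(X)-f(x))^2\le Z^2$, that is, $f(X)^2-Z^2\le2f(x)f(X)-f(x)^2$. So (\ref{eq:dom}) implies
\[
0\le2f(x)\int wf\,d\mu-f(x)^2\int w\,d\mu.
\]
Dividing by $2|f(x)|$ completes the proof.
\end{proof}

\subsection{A Bound on the Error Probability}

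We use two standard inequalities. The Chernoff bound states that a binomial variable $N$ satisfies
\begin{equation}\label{eq:chernoff}
\Pr\{N\le(1-\delta)\E N\}\le\exp(-\delta^2\E N/2),\qquad 0<\delta<1.
\end{equation}
Hoeffding's lemma states that a variable $V$ with range of length one satisfies $\E e^{-a(V-\E V)}\le e^{a^2/8}$. Consequently, if $k$ independent such variables have average mean at least $s>0$, their sum is nonpositive with probability at most $e^{-2ks^2}$.

For a query $x$ with $f(x)\ne0$, we always write $\sigma=\sign f(x)$. An error $\hat y(x)\ne\hat y_*(x)$ implies that the sum of $\sigma(Y_i-1/2)$ over the $k$ neighbors is nonpositive.

\begin{lemma}\label{lem:vote}
Assume Boltzmann margin and let $s=q(k/(16n))$. Suppose that $f(x)\ne0$, that $n\mu(B(x,r))\ge2k$, and that $\sigma f\ge-s$ on $B(x,r)\cap\X_\mu$. Then
\[
{\Pr}_S\{\hat y(x)\ne\hat y_*(x)\}\le3e^{-ks^2/2}.
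\]
\end{lemma}

\begin{proof}
By (\ref{eq:chernoff}), all $k$ neighbors lie in $B(x,r)\cap\X_\mu$ except with probability $e^{-k/4}$. Let $W$ count the sample points with $|f(X_i)|\le s$. It is binomial with $\E W\le n\psi(s)=k/16$, so
\[
\Pr\{W\ge k/4\}\le e^{-k/4}\,\E e^W\le\exp\big(-k/4+(e-1)k/16\big)\le e^{-k/8}.
\]
Outside these two events, every neighbor has $\sigma f\ge-s$. At least $3k/4$ of them have $|f|>s$, and hence $\sigma f>s$. So the average of $\sigma f$ over the neighbors is at least $s/2$.

Given all $(X_i,U_i)$, the labels are independent, and an error then has probability at most $e^{-ks^2/2}$. Since $s\le1/2$, this also bounds $e^{-k/4}$ and $e^{-k/8}$.
\end{proof}

\subsection{Other Tools}

The lower bounds use Le Cam's two-point method. For distributions $P_+,P_-$ of $(X,Y)$, let $\mathcal O_n=\int\min(dP_+^{n},dP_-^{n})$, where $P^n$ is the $n$-fold product. We have
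\begin{equation}\label{eq:overlap}
\mathcal O_n\ge\mathcal O_1^{\,n},\qquad
\mathcal O_n\ge\tfrac12(1-H^2/2)^{2n},\qquad H^2=\int\big(\sqrt{dP_+}-\sqrt{dP_-}\big)^2.
\end{equation}
The first bound holds because a minimum of products is at least the product of the minima. The second is Le Cam's inequality \citep[Lemma 2.3]{tsy} for product measures.

\begin{lemma}\label{lem:lecam}
Suppose that the marginals of $P_\pm$ satisfy $\mu_\pm\ge\pi$ for a measure $\pi$, and that $f_+\ge t>0$ and $f_-\le-t$ hold $\pi$-almost everywhere. Then every classifier has excess error at least $t\,\pi(\X)\,\mathcal O_n$ under one of $P_\pm$.
\end{lemma}

\begin{proof}
By (\ref{eq:excess}), the two excess errors sum to at least
\[
2t\int\big(P_+^n\{\hat y(x)=0\}+P_-^n\{\hat y(x)=1\}\big)\,d\pi(x),
\]
and the integrand is at least $\mathcal O_n$.
\end{proof}

We also use McShane's extension. If $\up\le1$, a $(\la,\up)$-H\"older function with values in $[-1/2,1/2]$ extends from a subset to all of $\X$ with the same constants. One takes $\inf_z\{f(z)+\la\|x-z\|^\up\}$ and clips it to $[-1/2,1/2]$. So it suffices to define $f$ on the support.

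\section{Results for kNN Classification}

\subsection{Theorem \ref{thm:main}}

\begin{proof}
By (\ref{eq:excess}) and $2|f|\le1$, it suffices to bound the $\mu$-average of the error probability over queries $x\in\X_\mu$ with $f(x)\ne0$.

\medskip\noindent\textit{Claim (i).}
Let $r=\min\{r_0,\Delta/2\}$. Lemma~\ref{lem:sep} gives $\sigma f\ge0$ on $B(x,r)\cap\X_\mu$, and $n\mu(B(x,r))\ge np\ge2k$. Lemma~\ref{lem:vote} gives the first bound. If $k=\lfloor pn/2\rfloor\ge1$, then $k\ge pn/4$, which gives the second.

\medskip\noindent\textit{Claim (ii).}
Following \citet{cd}, order the sample lexicographically by the keys $(\|X_i-x\|,U_i)$, which are almost surely distinct. Let $(R,V)$ be the $(k+1)$st key. Since $n\mu(B(x,r_0))\ge2k$, inequality (\ref{eq:chernoff}) gives $\Pr\{R>r_0\}\le e^{-k/4}$.

Given $(R,V)$, the $k$ neighbors, taken in random order, are independent draws conditioned on having a key below $(R,V)$. Their locations have law proportional to $w\,d\mu$, where $w(z)$ equals $1$, $V$ or $0$ according as $\|z-x\|$ is less than, equal to or greater than $R$.

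If $R\le r_0$, Lemma~\ref{lem:avg} shows that each $\sigma(Y_i-1/2)$ has conditional mean at least $|f(x)|/2$. Hence
\[
{\Pr}_S\{\hat y(x)\ne\hat y_*(x)\}\le e^{-k/4}+e^{-kf(x)^2/2}.
\]
Splitting the queries at $|f(x)|=t$ gives $\exc\le\psi(t)+e^{-k/4}+e^{-kt^2/2}$. The choice $t=k^{-1/(\be+2)}$ proves the claim.

\medskip\noindent\textit{Claim (iii).}
Let $s=q(k/(16n))$. Then $s$ is of order $(\ln n)^{-1/\be}$ and $ks^2$ is of order $(\ln n)^2$. So $3e^{-ks^2/2}$ decays faster than every power of $n$.

Suppose $\theta\ge1/2$. Let $s'=q(2k/n)$ and define $r$ by $\theta\la r^\up=s'$. For large $n$ we have $r\le r_0$, so $n\mu(B(x,r))\ge2k$. Put $t=\la r^\up-s=s'/\theta-s>0$. If $|f(x)|>t$, then $\sigma f\ge-s$ on $B(x,r)$, and Lemma~\ref{lem:vote} applies. Therefore
\[
\exc\le\psi(t)+3e^{-ks^2/2}.
\]
Let $\ell=\ln(\al n/(2k))=\ga(s')^{-\be}$. Then $s=s'(1+\ell^{-1}\ln32)^{-1/\be}$, so
\[
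t=\frac{1-\theta}{\theta}\,s'\,\big(1+O(1/\ell)\big),\qquad \ga t^{-\be}=\kappa\ell+O(1).
\]
Thus $\psi(t)=O((k/n)^\kappa)$.

Suppose $\theta<1/2$. Define $r$ by $\la r^\up=s$, so that $\sigma f\ge-s$ on $B(x,r)$ for every query $x$. Cover $\X$ by $J=O(r^{-D})=O((\ln n)^{D/(\up\be)})$ Borel sets of diameter at most $r$. Those of mass below $2k/n$ have total mass at most $2kJ/n$. A query in any other set has $n\mu(B(x,r))\ge2k$, and Lemma~\ref{lem:vote} applies. Hence $\exc\le2kJ/n+3e^{-ks^2/2}$.
\end{proof}

\subsection{Density Design}\label{sec:design}

We construct the base distribution for Theorem~\ref{thm:lower}. After rescaling the norm, we may assume that $\la=1$ and identify the segment with $[-1,1]$. Let $1/2\le\theta\le1$, and put
\[
h=q(1)<1/2,\qquad A=(h/\theta)^{1/\up}<1,\qquad f_0(z)=\sign(z)\min(\theta|z|^\up,h).
\]
Then $F(A)=1$. The function $F(r)=\al\exp(-\ga\theta^{-\be}r^{-\up\be})$ is convex near zero. Fix $b\in(0,A/2)$ such that it is convex on $[0,2b]$, and set
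\[
g(z)=\tfrac12F'(|z|)\,\min\{1,(2-|z|/b)_+\}^2.
\]
The function $\sqrt g$ is Lipschitz with support $[-2b,2b]$, and $\int g\le F(2b)<1$. Let $\nu$ be the probability measure made of the density $g$ and two equal atoms at $\pm1$. We check the three conditions for $(\nu,f_0)$.

\medskip\noindent\textit{Margin.} For $s<h$, the set $\{|f_0|\le s\}$ is $[-r,r]$ with $\theta r^\up=s$. Its mass is at most $F(r)=\psi(s)$. For $s\ge h$, we have $\psi(s)\ge1$.

\medskip\noindent\textit{Mass.} Let $r\le\bar r\le b/4$. On $[-b,b]$, the density is even and nondecreasing in $|z|$. So for $|z|\le b/2$ we have $\nu(B(z,r))\ge\nu([-r,r])=F(r)$. On $b/4\le|u|\le2b$ we have $g(u)\ge c(2b-|u|)^2$ for some $c>0$. So for $b/2<|z|\le2b$, the half of $B(z,r)$ closer to the origin has mass at least $cr^3/3$. If $\bar r$ is small, both this quantity and the mass of each atom exceed $F(r)$.

\medskip\noindent\textit{Smoothness.} Assume $\theta\le2^{\up-1}$. For two points of the same sign, use $\theta\le1$ and the subadditivity of $z^\up$. For $z>0>z'$, concavity gives
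\[
f_0(z)-f_0(z')\le\theta(z^\up+|z'|^\up)\le\theta2^{1-\up}|z-z'|^\up\le|z-z'|^\up.
\]

\begin{remark}\label{rem:nomassart}
Let $2^{\up-1}<\theta\le1$. Keep $\nu$, set $f(-1)=-h$, and set $f=|f_0|$ on the rest of the support. Choose $b$ so small that also $(1-2b)^\up\ge2h$. Then $f$ is $(1,\up)$-H\"older, and the margin and mass checks are unchanged. This distribution has both classes, falls under Theorem~\ref{thm:main}(i), and has no Massart margin.
\end{remark}

\subsection{Theorem \ref{thm:lower}}

\begin{proof}
We keep $\la=1$ and $h=q(1)<1/2$.

\medskip\noindent\textit{Claim (i).}
Let $\mu$ be a single atom and $f_\pm=\pm h$. Both distributions are in $\mathcal P$ once $F(\bar r)\le1$. We have $\mathcal O_1=1-2h$, so Lemma~\ref{lem:lecam} and (\ref{eq:overlap}) give $\mathcal R_n\ge h(1-2h)^n$.

\medskip\noindent\textit{Claim (ii).}
Use the base distribution with $\up=\theta=1$. Let $t=n^{-1/(\be+2)}$, with $n$ so large that $3t\le b$ and $2t<1-A$. Let $P_\pm$ have density $g(z\pm2t)$, the same two atoms as $\nu$, and $f_\pm(z)=f_0(z\pm2t)$. The values of $f_\pm$ at the atoms do not change. The checks of Appendix~\ref{sec:design} therefore apply after translation, and $P_\pm\in\mathcal P$.

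Since $|f_0|\le h<1/2$, the functions $\sqrt{g\,(1/2+f_0)}$ and $\sqrt{g\,(1/2-f_0)}$ are Lipschitz with compact support. Hence $H^2\le C_1t^2$ for a constant $C_1$.

On $[-t,t]$, we have $f_+\ge t$ and $f_-\le-t$. Both densities are at least $F'(t)/2$ there, and $F'(t)\ge F(t)/t=\psi(t)/t$ by convexity. So Lemma~\ref{lem:lecam} applies with $\pi(\X)=\psi(t)$, and (\ref{eq:overlap}) gives
\[
\mathcal R_n\ge\tfrac12\,t\,\psi(t)\,(1-C_1t^2/2)^{2n}\ge\exp(-Cn^{\be/(\be+2)}).
\]

\medskip\noindent\textit{Claim (iii).}
The class $\mathcal P$ grows as $\theta$ decreases, and $\kappa=1$ for all $\theta\le1/2$. So we may assume $1/2\le\theta\le2^{\up-1}$ and $\theta<1$. Define $R$ by $F(R)=1/n$, with $n$ so large that $R\le b/4$. Put
\[
t=(1-\theta)R^\up,\qquad K=\Big(\frac{\theta}{1-\theta}\Big)^{1/\up}\ge1,\qquad\rho=R/K.
\]
Then $f_0(\rho)=\theta\rho^\up=t$ and $F(\rho)=\psi(t)$.

To obtain $\mu_+$ from $\nu$, remove the mass $1/n$ on $[-R,R]$. Replace it by an atom of mass $F(\rho)$ at $0$ and the density $F'$ on $[\rho,R]$. Set $f_+(0)=t$, and $f_+=f_0$ on the rest of the support. We check that the resulting $P_+$ lies in $\mathcal P$.

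\medskip\noindent\textit{Smoothness.} Only pairs containing $0$ are new. For $z\ge\rho$, we have $0\le f_0(z)-t\le z^\up$. For $z\le-R$, we have $0\le t-f_0(z)\le(1-\theta)R^\up+\theta|z|^\up\le|z|^\up$.

\medskip\noindent\textit{Margin.} The law of $|f_+|$ under $\mu_+$ is the law of $\max(t,|f_0|)$ under $\nu$. So the margin condition is inherited.

\medskip\noindent\textit{Mass.} Let $r\le\bar r\le b/4$. The ball $B(0,r)$ has mass $F(\max(r,\rho))\ge F(r)$. Now let $z\ne0$ be in the support. If $|z|>b/2$, then $B(z,r)$ misses $[-R,R]$. If $r\ge|z|+R$, then it contains $[-R,R]$. In both cases its mass is the same as under $\nu$.

In the remaining case, $\rho\le|z|\le b/2$ and $r<|z|+R\le(K+1)|z|$. Put $\delta=1/(K+1)$, so that $|z|>\delta r$. On the half of the ball farther from the origin, the density at $u$ is at least $F'(|u|)/2$. By convexity,
\[
\mu_+(B(z,r))\ge\tfrac12\big(F(|z|+r)-F(|z|)\big)\ge\tfrac12\big(F((1+\delta)r)-F(\delta r)\big).
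\]
We have $F((1+\delta)r)/F(r)\to\infty$ as $r\to0$. So the right side is at least $F(r)$ if $\bar r$ is small enough, and this choice of $\bar r$ does not depend on $n$.

\medskip
Let $P_-$ be the law of $(-X,1-Y)$ under $P_+$, which is also in $\mathcal P$. Since $\nu$ is symmetric and $f_0$ is odd, $P_+$ and $P_-$ agree outside $[-R,R]$. Thus $\mathcal O_n\ge(1-1/n)^n\ge1/4$. Lemma~\ref{lem:lecam}, applied to the atom at $0$, gives $\mathcal R_n\ge t\psi(t)/4$.

Finally, $F(R)=1/n$ means $\ga(\theta R^\up)^{-\be}=\ln(\al n)$. Hence $\ga t^{-\be}=\kappa\ln(\al n)$, and
\[
\mathcal R_n\ge\frac\al4\Big(\frac{\ga}{\kappa\ln(\al n)}\Big)^{1/\be}(\al n)^{-\kappa}.\qedhere
\]
\end{proof}

\subsection{Theorem \ref{thm:dim}}\label{sec:dimproof}

\begin{proof}
Fix $x$, and let $G$ be the open ball around $x$ of radius $(2t_*/\la)^{1/\up}$. Approximating $G$ by closed balls gives $\mu(G)\ge p_*$. By Lemma~\ref{lem:dim} and smoothness, $\sigma f>t_*-2t_*=-t_*$ on $G$. Since $|f|\ge t_*$ everywhere, in fact $\sigma f\ge t_*$ on $G$.

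By (\ref{eq:chernoff}) with $\delta=2t_*$, the ball $G$ has fewer than $k$ sample points with probability at most $e^{-2t_*^2p_*n}\le e^{-2t_*^2k}$. Otherwise all neighbors lie in $G$, and the conditional error probability is at most $e^{-2t_*^2k}$. Adding the two bounds and using (\ref{eq:excess}) completes the proof.
\end{proof}

\subsection{Theorem \ref{thm:const}}

\begin{proof}
All asymptotic notation refers to $\ga\to0$. Put
\[
\tau=\Big(\frac{\up\be\ga}{d\ln(1/\ga)}\Big)^{1/\be},\qquad M(s)=C_d(2s/\la)^{d/\up},\qquad h=q(1).
\]
Then $E_\ga=2\tau^2M(\tau)$, $h\to0$ and $\tau=o(h)$.

\medskip\noindent\textit{Claim (i).}
Take $u=(\tau/\ln(1/\ga))^{d/\up}$ in (\ref{eq:tstar}). Then $\ln(\al/u)\sim\frac{d}{\up\be}\ln(1/\ga)$, so $q(u)\sim\tau$, while $\la(u/C_d)^{\up/d}=o(\tau)$. Hence $(1-o(1))\tau\le t_*\le h$. In particular $t_*\to0$, and $p_*=M(t_*)$ for small $\ga$. Theorem~\ref{thm:dim} gives
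\[
\exc\le2e^{1/2}\exp\big(-2(1-2t_*)t_*^2M(t_*)\,n\big),
\]
and $2(1-2t_*)t_*^2M(t_*)\ge(1-o(1))E_\ga$.

\medskip\noindent\textit{Claim (ii).}
Fix $a>1$ with $a^{C_\up}<1+\varepsilon$, and let $t=a\tau$. We first show that, for small $\ga$,
\begin{equation}\label{eq:Mpsi}
M(s)\le\psi(s)\quad\text{for all }s\in[t,h].
\end{equation}
At $s=t$, we have $\psi(t)=\al\ga^{a^{-\be}d/(\up\be)}$ and $M(t)=O(\ga^{d/(\up\be)})$. At $s=h$, we have $\psi(h)=1$ and $M(h)\to0$. Since $\ln(\psi(s)/M(s))$ is concave in $\ln s$, (\ref{eq:Mpsi}) follows.

Let $L=C_d^{-1/d}$ and $\rho=(2t/\la)^{1/\up}$. Take $\ga$ so small that $t<h<\min\{1/4,\la(L/2)^\up/2\}$, which gives $\rho<L/2$. Let $V$ have distribution function $C_dr^d$ on $[0,L]$. Define $X=0$ if $V<\rho$, and $X=\min(V,L/2)$ otherwise. On $\X=\{0\}\cup[\rho,L/2]$, set
\[
f_\pm(0)=\pm t,\qquad f_\pm(z)=\min(\la z^\up/2,h)\quad\text{for }z\ge\rho.
\]

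Smoothness holds on $[\rho,L/2]$ because $\up\le1$. It holds for the pairs $(0,z)$ because $\la z^\up/2+t\le\la z^\up$.

The probability $\mu\{|f_\pm|\le s\}$ is zero for $s<t$ and equals $M(s)$ for $t\le s<h$. Also $\psi(s)\ge1$ for $s\ge h$. So (\ref{eq:Mpsi}) gives the Boltzmann margin.

For the intrinsic dimension, let $z\in\X$. If $r\ge z$, then $V\le r$ implies $X\in B(z,r)$, so the ball has mass at least $\min(C_dr^d,1)$. If $r<z$, then $z+r\le L$, and $V\in[z,z+r]$ implies $X\in B(z,r)$. The mass is then at least $C_d((z+r)^d-z^d)\ge C_dr^d$.

It remains to bound $\mathcal O_n$. The two distributions differ only in the label at $0$, a point of mass $M(t)$. Let $N$ be the number of sample points at $0$, and let $\zeta=\sqrt{1-4t^2}$. Given the locations, keep only the label sequences with $\lfloor N/2\rfloor$ ones at these $N$ points. They contribute an overlap of
\[
\binom{N}{\lfloor N/2\rfloor}\Big(\frac12-t\Big)^{\lceil N/2\rceil}\Big(\frac12+t\Big)^{\lfloor N/2\rfloor}
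\ge\frac{\zeta^N}{N+1}\sqrt{\frac{1-2t}{1+2t}}\ge\frac{\zeta^N}{2(n+1)}.
\]
Averaging over the binomial variable $N$ and applying Lemma~\ref{lem:lecam}, we find that one of the two excess errors is at least
\[
\frac{tM(t)}{2(n+1)}\big(1-M(t)(1-\zeta)\big)^n.
\]
Finally, $-\ln(1-M(t)(1-\zeta))\sim2t^2M(t)=a^{C_\up}E_\ga$. This is below $(1+\varepsilon)E_\ga$ for small $\ga$, and the prefactor is absorbed for large $n$.
\end{proof}

\section{Results for Ensemble kNN Classification}

\begin{proof}[Proof of Theorem~\ref{thm:eknn}]
Fix $x$, and let $G$ be as in Appendix~\ref{sec:dimproof}. The variables $T_j=\sigma k(\hat\eta(x;S_j)-1/2)$ are i.i.d., and an error implies $\sum_jT_j\le0$. So the error probability is at most $(\E e^{-4t_*T_1})^m$.

Suppose $G$ contains at least $k$ points of $S_1$. Conditionally on the locations and tie-breakers, Hoeffding's lemma bounds the mean of $e^{-4t_*T_1}$ by $\exp(-4t_*^2k+2t_*^2k)=e^{-2t_*^2k}$.

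By (\ref{eq:chernoff}) with $\delta=1/2$, the opposite event has probability at most $e^{-p_*\tilde n/8}\le e^{-3k/2}$. On it, we use $e^{-4t_*T_1}\le e^{2t_*k}\le e^k$. Since $t_*<1/2$ and $t_*^2k\ge\ln2$,
\[
\E e^{-4t_*T_1}\le e^{-2t_*^2k}+e^{-k/2}\le2e^{-2t_*^2k}\le e^{-t_*^2k}.
\]
The theorem follows from (\ref{eq:excess}).
\end{proof}

\section{Results for the Numerical Example}

\begin{proof}[Proof of Corollary~\ref{cor:example}]
Here $\la=\up=1$. Choose $\al$ so that the density equals $\psi'(|x-1/2|)/2$ for $|x-1/2|\le T$. Then $\mu\{|f|\le t\}=\psi(t)$ for $t\le T$.

Fix $b\in(0,T]$ with $\psi$ convex on $[0,b]$, and let $r\le b/4$. If $|x-1/2|\le b/2$, then $\mu(B(x,r))\ge\psi(r)$, as in Appendix~\ref{sec:design}. For all other $x$, the density on $B(x,r)$ is at least a positive constant $c_0$, so $\mu(B(x,r))\ge c_0r$. The distribution therefore has $(1,r_0)$ Boltzmann mass for some $r_0\le b/4$.

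The proofs of Lemma~\ref{lem:avg} and Theorem~\ref{thm:main}(ii) use the margin inequality only at levels up to $r_0$ and at the level $k^{-1/(\be+2)}$. For large $k$, all these levels are at most $T$. So the bound of Theorem~\ref{thm:main}(ii) holds with $k=\lfloor\psi(r_0)n/2\rfloor$ for large $n$.
\end{proof}

\end{document}
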